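\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\Z}{\mathcal Z}

\title{Scaling Limits of AdamW-Trained Transformers\\ at Every Attention Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large-depth limit of AdamW-trained transformers whose attention is made arbitrarily sharp at inference, as under the $\log N$ scaling of the logits used for contexts of $N$ tokens. The known bounds grow at least exponentially with the inverse temperature $\beta$. We remove this dependence altogether. The limiting ODE is well-posed for every $\beta\in(0,\infty]$, hardmax included, with a Lipschitz constant independent of $\beta$, $N$ and the mask. On any given prompt, the trained network with $L$ layers and $H$ heads converges to it at rate $L^{-1}+\sqrt{\log(NLH)/(LH)}$. Convergence also holds over all prompts at once. There the sampling error is exactly of order $\min\{(LH)^{-1/(d+2)},H^{-1/d}\}$, up to a logarithm, in embedding dimension $d$. Along the way we show that the joint law of all trained weights is within relative entropy $\mathcal O(\log(LH)+H/L)$ of a product measure. Training takes place at bounded inverse temperature. It uses either a smooth initialisation and small steps, or arbitrary steps followed by an arbitrarily small perturbation of the weights.
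\end{abstract}

\section{Introduction}
A scaling limit describes a trained transformer only on the inputs for which convergence has been proved. Gibson and Reisinger \cite{GR} proved convergence uniformly over contexts of any length $N$, at a fixed inverse temperature $\beta$. At fixed $\beta$, however, every unmasked attention weight is $\mathcal O(1/N)$, so no individual token can be retrieved from a long context \cite{Vel}. Long-context models therefore let $\beta$ grow with $N$ \cite{Nak,YaRN}, and $\beta\asymp\log N$ is critical in the model of \cite{CLPR}. The constant in \cite{GR} is at least doubly exponential in $\beta$, so its uniformity in $N$ is lost in this regime.

This paper asks whether the scaling limit survives when attention is sharp. There is reason to expect that it does not. A hardmax layer is discontinuous, and for a single head even the uniqueness of the continuous-depth dynamics is problematic \cite{AGR,GLPR}. Our main results, Theorems \ref{thm:limit}, \ref{thm:fixed} and \ref{thm:uniform}, show that it does survive, with constants independent of $\beta$.

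\subsection{Setup}
Let $d\ge3$ be the embedding dimension and $k\ge2$ the head dimension. A head has parameters $\theta=(Q,K,V,O,q)\in\R^{\dd}$, $\dd=4kd+k$, where $Q,K,V,O\in\R^{k\times d}$ and $q\in\R^k$ is the query bias. Write
\[
U(\theta)=O^TV,\qquad z(\theta,x)=K^T(Qx+q).
\]
Fix $R_0>0$. A \emph{prompt} $\mathsf P$ consists of any finite number of tokens $y^1,\dots,y^N\in\bar B(R_0)\subset\R^d$ and, for each token $i$,
\begin{itemize}
\item a non-empty set $\mathcal N^i\subseteq\{1,\dots,N\}$ of visible tokens (the mask);
\item an inverse temperature $\beta^{(i)}\in(0,\infty]$;
\item positional biases $b^{ij}_t\in\R$, $j\in\mathcal N^i$, which are $1$-Lipschitz in the depth $t\in[0,1]$.
\end{itemize}
For example, a causal decoder with logarithmic scaling has $\mathcal N^i=\{1,\dots,i\}$ and $\beta^{(i)}=\log(i+1)$. A finite family of prompts is itself a prompt, with a block-diagonal mask.

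For $\bm x=(x^1,\dots,x^N)$, the output of a head at token $i$ is
\begin{equation}\label{eq:f}
f^i_t(\bm x,\theta)=U(\theta)\,\gamma^i_t\big(z(\theta,x^i);\bm x\big),\qquad
\gamma^i_t(z;\bm x)=\frac{\sum_{j\in\mathcal N^i}e^{\beta^{(i)}(\langle z,x^j\rangle+b^{ij}_t)}\,x^j}{\sum_{j\in\mathcal N^i}e^{\beta^{(i)}(\langle z,x^j\rangle+b^{ij}_t)}}.
\end{equation}
If $\beta^{(i)}=\infty$, then $\gamma^i_t$ is the average of the $x^j$ with maximal score. The network has $n=LH\ge3$ heads, indexed by $\alpha=(r,h)$ with $0\le r<L$ and $1\le h\le H$. With $t_\alpha=t_r=r/L$, its hidden states are
\begin{equation}\label{eq:net}
x^i_{r+1}=x^i_r+\frac1{LH}\sum_{h=1}^Hf^i_{t_r}(\bm x_r,\theta_{r,h}),\qquad x^i_0=y^i.
\end{equation}
This is the attention-only model of \cite{GR}, with masks and biases added.

\subsection{Related Work}
Chizat \cite{Chi} showed that independently initialised ResNets trained by gradient descent approach a mean ODE at rate $L^{-1}+(LH)^{-1/2}$ on a finite data set. The dependence on the embedding dimension has since been sharpened in \cite{CCM,CCM2,GR2}. Mean-field limits of trained transformers are studied in \cite{BHFP,Gao}. The closest work is \cite{GR}, which treats AdamW and obtains the rate $L^{-1}+L^{-1/3}H^{-1/2}$ uniformly over unmasked contexts. From it we take the scaling, the AdamW flow map, and the use of weight decay to confine the parameters (see also \cite{XL}). These convergence proofs apply Gr\"onwall's lemma with the Lipschitz constant of a single unit. For attention, this constant diverges with $\beta$ \cite{CAP}.

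Low-temperature dynamics with prescribed weights are analysed in \cite{ABRR,AGR,BPA}. In \cite{AGR}, the single-head hardmax ODE is shown to be well-posed for a positive definite key-query matrix, scalar values and suitable initial configurations. We do not settle the general single-head problem. We show that the difficulty disappears in the model that arises as the limit of independently initialised networks. Transformers with independent random heads are studied in \cite{KGR}, where it is noted that training destroys independence. Theorem \ref{thm:entropy} bounds how much is lost.

Several of our tools are classical. The average of the gradient of a support function is the Steiner point, which is Lipschitz in the Hausdorff distance \cite{Sch}. Sellke \cite{Sel} uses a version for convex functions, and the same smoothing underlies perturbed maximisers \cite{ALST,Ber}. Relative entropy bounds for mean-field systems appear in \cite{BZ,JW}, and our change of variables is in the spirit of \cite{Ram}. The dyadic decomposition and the use of isolated sample points follow \cite{Dud}. Perturbing a paraboloid by small bumps is the standard lower bound for the entropy of convex functions \cite{Bro}.

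\subsection{Our Contributions}
\begin{itemize}
\item The infinitely deep trained transformer is well-posed and Lipschitz, uniformly in the temperature, the length and the mask (Theorem \ref{thm:limit}). On every prompt, its softmax and hardmax dynamics differ by $\mathcal O(\beta^{-1}\log N)$.
\item The joint law of all $LH$ trained heads is close to a product measure in relative entropy (Theorem \ref{thm:entropy}). This transfers concentration inequalities to discontinuous functions of the trained weights.
\item On a given prompt, the Monte Carlo rate holds at every temperature, up to a factor $\sqrt{\log(NLH)}$ (Theorem \ref{thm:fixed}).
\item Over all prompts at once, convergence holds with no dependence on $N$ or $\beta$, and we identify the rate (Theorem \ref{thm:uniform}). Its exponent must deteriorate with $d$, even for unmasked softmax attention at $\beta=\log N$ (Proposition \ref{prop:plain}). At fixed $\beta$ this does not happen.
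\end{itemize}
Notation and conventions are collected in Appendix \ref{app:background}.

\section{Mean-Field Attention and its Regularity}\label{sec:MFA}
The attention vector $\gamma^i_t(z;\bm x)$ is a subgradient at $z$ of the convex \emph{potential}
\begin{equation}\label{eq:pot}
\varphi^i_t(z;\bm x)=\frac1{\beta^{(i)}}\log\sum_{j\in\mathcal N^i}e^{\beta^{(i)}(\langle z,x^j\rangle+b^{ij}_t)},
\end{equation}
which is read as a maximum when $\beta^{(i)}=\infty$. Let $\|\bm x\|_\infty=\max_i|x^i|$. At every temperature, the potential is $\|\bm x\|_\infty$-Lipschitz in $z$ and satisfies
\begin{equation}\label{eq:potLip}
|\varphi^i_t(z;\bm x)-\varphi^i_s(z;\bm x')|\le|z|\,\|\bm x-\bm x'\|_\infty+|t-s|.
\end{equation}
The gradient of the potential has no such stability, but its average over heads does.

Call a family $(\nu_t)_{t\in[0,1]}$ of probability measures on $\R^\dd$ \emph{regular} if its members are supported in a common bounded set $\mathfrak S'$ and have densities $p_t$ such that $(t,\theta)\mapsto p_t(\theta)$ is Lipschitz. Given $R>0$, let $R_z$ bound $|z(\theta,x)|$ on $\mathfrak S'\times\bar B(R)$. Put $\Z=\bar B(R_z+1)$ and $\|g\|_\Z=\sup_\Z|g|$.

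\begin{lemma}\label{lem:steiner}
Let $(\nu_t)$ be regular. For $x\in\bar B(R)$ and convex $R$-Lipschitz $\varphi:\R^d\to\R$, the integral
\[
G_t(x,\varphi)=\int U(\theta)\,\nabla\varphi(z(\theta,x))\,d\nu_t(\theta)
\]
is well-defined. There is a constant $C$, depending only on $(\nu_t)$ and $R$, such that
\[
|G_t(x,\varphi)-G_s(x',\varphi')|\le C\big(|t-s|+|x-x'|+\|\varphi-\varphi'\|_\Z\big).
\]
\end{lemma}

The mean-field velocity of token $i$ is $\Gamma^i_t(\bm x)=\int f^i_t(\bm x,\theta)\,d\nu_t(\theta)=G_t(x^i,\varphi^i_t(\cdot\,;\bm x))$. Combining Lemma \ref{lem:steiner} with \eqref{eq:potLip} gives the following.

\begin{corollary}\label{cor:Lip}
Let $(\nu_t)$ be regular. For every prompt and all $\bm x,\bm x'\in\bar B(R)^N$,
\[
\|\Gamma_t(\bm x)-\Gamma_s(\bm x')\|_\infty\le C\big(|t-s|+\|\bm x-\bm x'\|_\infty\big),
\]
where $C$ depends only on $(\nu_t)$ and $R$.
\end{corollary}

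\begin{remark}
Some spread among the heads is necessary. If $\nu_t=\delta_\theta$ and a token at $x$ sees two tokens $\pm y$, its velocity is $U(\theta)y\tanh(\beta\langle z(\theta,x),y\rangle)$. In general this has Lipschitz constant of order $\beta$.
\end{remark}

\section{Scaling Limits at Every Temperature}
\begin{assumption}\label{as:init}
The initial parameters $\omega_\alpha$ are i.i.d.\ with a compactly supported law $\pi$.
\end{assumption}

\subsection{The Adjoint Variable}
At training step $\tau\ge1$, we regard the batch as one prompt $\mathsf P_\tau$, with loss $\ell_\tau(\bm x_L)$. The data are deterministic. Data sampled independently of the parameters are covered by conditioning.

\begin{assumption}\label{as:data}
The training prompts have arbitrary lengths and masks, biases that are constant in depth, and inverse temperatures at most $\beta_0<\infty$. The losses are $C^2$. Their first two derivatives, as multilinear forms for $\|\cdot\|_\infty$, are bounded on $\|\cdot\|_\infty$-balls uniformly in $\tau$.
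\end{assumption}

An average of smooth per-token losses satisfies this. Let $F_\tau=(f^i)_i$ be the map \eqref{eq:f} for $\mathsf P_\tau$, and let $\mathcal H_\tau(\bm x,\bm a,\theta)=\langle\bm a,F_\tau(\bm x,\theta)\rangle$. Given the current parameters, backpropagation computes
\begin{equation}\label{eq:adj}
\bm a_L=\nabla\ell_\tau(\bm x_L),\qquad \bm a_r=\bm a_{r+1}+\frac1n\sum_{h=1}^H\nabla_{\bm x}\mathcal H_\tau(\bm x_r,\bm a_{r+1},\theta_{r,h}).
\end{equation}
We write $\mathsf s_{r,\tau}=(\bm x_r,\bm a_{r+1})$. The gradient for head $(r,h)$, rescaled by $n$ as in \cite{Chi,GR}, is $\nabla_\theta\mathcal H_\tau(\mathsf s_{r,\tau},\theta_{r,h})$.

\subsection{Continuous Time Models}
In the limit, the parameters at depth $t$ after $\tau$ steps have a law $\nu_{t,\tau}$, with $\nu_{t,0}=\pi$. At step $\tau$, the pair $\mathsf S_{t,\tau}=(\bm X_t,\bm A_t)$ solves
\begin{equation}\label{eq:FB}
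\dot{\bm X}_t=\int F_\tau(\bm X_t,\theta)\,d\nu_{t,\tau-1},\qquad
\dot{\bm A}_t=-\int\nabla_{\bm x}\mathcal H_\tau(\bm X_t,\bm A_t,\theta)\,d\nu_{t,\tau-1},
\end{equation}
where $\bm X_0$ is given by $\mathsf P_\tau$ and $\bm A_1=\nabla\ell_\tau(\bm X_1)$.

\subsection{Parameter Updates}
Fix AdamW hyperparameters $0<\beta_1\le\beta_2<1$, $\varepsilon,\lambda>0$ and $\eta_\tau\in(0,1/\lambda)$. For gradients $g_1,g_2,\dots$, the update is, coordinatewise,
\begin{equation}\label{eq:adam}
\theta_\tau=(1-\eta_\tau\lambda)\theta_{\tau-1}-\eta_\tau\frac{\sum_{j\le\tau}c_{\tau j}g_j}{(\sum_{j\le\tau}w_{\tau j}g_j^2)^{1/2}+\varepsilon},
\end{equation}
where $c_{\tau j}=(1-\beta_1)\beta_1^{\tau-j}/(1-\beta_1^\tau)$ and $w_{\tau j}=(1-\beta_2)\beta_2^{\tau-j}/(1-\beta_2^\tau)$.

Given a history $\mathsf s=(\mathsf s_1,\mathsf s_2,\dots)$, let $\Phi_\tau(\omega;\mathsf s)$ be the result of $\tau$ updates from $\theta_0=\omega$ with $g_j=\nabla_\theta\mathcal H_j(\mathsf s_j,\theta_{j-1})$. Write $\mathsf s_r=(\mathsf s_{r,j})_j$ and $\mathsf S_t=(\mathsf S_{t,j})_j$. Since $\Phi_\tau$ uses only the first $\tau$ entries of the history, the two models are defined recursively by
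\[
\theta_{\alpha,\tau}=\Phi_\tau(\omega_\alpha;\mathsf s_r),\qquad \nu_{t,\tau}=\Phi_\tau(\cdot\,;\mathsf S_t)_\#\pi .
\]
Training stops after an arbitrary number $T\ge0$ of steps. Let $C^{1,1}_c$ denote the compactly supported functions on $\R^\dd$ with Lipschitz gradient.

\begin{assumption}\label{as:reg}
One of the following holds.
\begin{itemize}
\item[(a)] The law $\pi$ has a density $p\in C^{1,1}_c$, and $\eta_\tau\le\eta_*$ for all $\tau$. The threshold $\eta_*>0$ is given by \eqref{eq:eta} and is independent of $T$, $L$, $H$ and the lengths of the prompts. The final parameters are $\theta_\alpha=\theta_{\alpha,T}$, and $\nu_t=\nu_{t,T}$.
\item[(b)] The final parameters are $\theta_\alpha=\theta_{\alpha,T}+\xi_\alpha$, where the $\xi_\alpha$ are i.i.d., independent of the initialisation, and have a density $p\in C^{1,1}_c$. In this case $\nu_t=\nu_{t,T}*p$.
\end{itemize}
\end{assumption}

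Case (a) is unmodified AdamW. Case (b) allows all the step sizes considered in \cite{GR}, and the support of $p$ may be arbitrarily small.

\subsection{Main Results}
Assumptions \ref{as:init}--\ref{as:reg} are in force from now on. Constants $c,C>0$ may depend on $d,k,R_0,\beta_0,\pi,p,T$, the bounds on the losses and the hyperparameters of AdamW. They never depend on $L$, on $H$, on the lengths of the training prompts, or on the prompt at which the trained model is evaluated.

\begin{theorem}\label{thm:limit}
The family $(\nu_t)$ is regular. For every prompt, the equation
\begin{equation}\label{eq:ODE}
\dot{\bm X}_t=\Gamma_t(\bm X_t),\qquad \bm X_0=\bm y,
\end{equation}
has a unique solution on $[0,1]$. The solutions for two prompts with the same length and mask satisfy
\[
\sup_t\|\bm X_t-\tilde{\bm X}_t\|_\infty\le C\Big(\|\bm y-\tilde{\bm y}\|_\infty+\max_{i,j,t}|b^{ij}_t-\tilde b^{ij}_t|+\log N\,\max_i\Big|\frac1{\beta^{(i)}}-\frac1{\tilde\beta^{(i)}}\Big|\Big).
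\]
\end{theorem}

A small perturbation of the weights can change which token a sharp head selects. The usual coupling with independent weights is therefore not enough to give the Monte Carlo rate, and we compare laws instead. Put
\[
\rho=\frac1L+\sqrt{\frac{\log n}{n}} .
\]

\begin{theorem}\label{thm:entropy}
There are probability measures $\tilde\nu_t$, supported in a ball of radius $C$, such that $\|\tilde\nu_t-\nu_t\|_{\mathrm{TV}}\le C\rho^2$ and
\[
\KL\Big(\mathrm{Law}\big((\theta_\alpha)_\alpha\big)\,\Big\|\,\bigotimes_\alpha\tilde\nu_{t_\alpha}\Big)\le C\Big(\log(LH)+\frac HL\Big).
\]
\end{theorem}

The error of the trained network \eqref{eq:net} on a prompt $\mathsf P$ is
\[
\mathcal E(\mathsf P)=\sup_{t\in[0,1]}\max_i\big|x^i_{\lfloor Lt\rfloor}-X^i_t\big|.
\]

\begin{theorem}\label{thm:fixed}
For every deterministic prompt $\mathsf P$ with $N$ tokens, whatever its mask and temperatures,
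\[
\E\big[\mathcal E(\mathsf P)^2\big]\le C\Big(\frac1{L^2}+\frac{\log(NLH)}{LH}\Big).
\]
\end{theorem}

\begin{remark}
Apply this to the family of all strings of length $N$ over a vocabulary of size $v\ge2$. The expected maximum of $\mathcal E^2$ over these strings is at most $C(L^{-2}+(N\log v+\log n)/n)$. This covers text generated by the network itself.
\end{remark}

\begin{theorem}\label{thm:uniform}
Let $\mathfrak r=\min\{(LH)^{-1/(d+2)},H^{-1/d}\}$. Outside an event of probability at most $Cn^{-3}$,
\[
c\,\mathfrak r-\frac CL\;\le\;\sup_{\mathsf P}\mathcal E(\mathsf P)\;\le\;C\,\mathfrak r\,(\log n)^{1/d}+\frac CL,
\]
where the supremum is over all prompts, of all lengths, masks and temperatures.
\end{theorem}

In particular, a hardmax network with one head per layer converges uniformly to a Lipschitz map as $L\to\infty$. The lower bound in Theorem \ref{thm:uniform} uses masks and depth-dependent biases. A dimension-dependent exponent is unavoidable without them too.

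\begin{proposition}\label{prop:plain}
Take $T=0$ in case (a), and let $\pi$ be invariant under $O\mapsto-O$. Outside an event of probability at most $Cn^{-3}$, there is an unmasked prompt with $b^{ij}_t=0$ and $\beta^{(i)}=\log N$ for which $\mathcal E(\mathsf P)\ge c(LH)^{-2/d}$.
\end{proposition}

\subsection{Sketch Proof}
A translation of $z$ can be realised by a translation of the key matrix, and a translation of $x$ by a translation of the query bias. Integrating by parts moves the derivative from the potential onto the density of the heads, which proves Lemma \ref{lem:steiner}. We then need this density to stay regular during training. Despite its momentum, AdamW with small steps is a diffeomorphism in the initial condition. The threshold on the steps is independent of $T$ because weight decay confines the parameters.

The finite network has no useful Lipschitz constant. We therefore apply Gr\"onwall's lemma to the limiting field only, and evaluate the sampling error along the network's own trajectory. For independent heads this error is a martingale. The trained heads are, in suitable coordinates, a perturbation of independent ones whose Jacobian is small in Hilbert--Schmidt norm. The first-order terms in the relative entropy cancel by integration by parts. This gives Theorem \ref{thm:entropy}, and Theorem \ref{thm:fixed} follows.

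For Theorem \ref{thm:uniform}, we freeze the potential over blocks of layers of depth $\delta^2$. By convexity, this changes its gradient by $\mathcal O(\delta)$ on average. Gradients of convex functions have bounded variation, so about $\delta^{-d}$ heads integrate all of them simultaneously to accuracy $\delta$. A block holds about $\max\{n\delta^2,H\}$ heads, which leads to $\delta\approx\mathfrak r$. Conversely, at this resolution a prompt can address the heads individually and push them all in one direction.

\section{Conclusion and Future Work}
The scaling limit of AdamW-trained transformers holds at every inference temperature, because averaging over heads and layers regularises hard attention. Low temperature does open a gap between prompts fixed in advance and prompts chosen with knowledge of the weights.

Our results concern the hidden states, and our constants depend on $d$, $T$ and the training temperature $\beta_0$. We do not treat training at unbounded temperature. The threshold $\eta_*$ shrinks with $\varepsilon$, and we do not know whether it can be removed without the perturbation of case (b). The exact worst-case exponent for unmasked prompts also remains open.

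\appendix
\section{Background Material}\label{app:background}
\subsection{Notation \& Conventions}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\bm a\|_1=\sum_i|a^i|$, and $\|\mathsf s\|=\|\bm x\|_\infty+\|\bm a\|_1$ for $\mathsf s=(\bm x,\bm a)$. In a sum over heads $\alpha$, the letter $r$ denotes the layer of $\alpha$. Note that $n^{-1/2}\le\rho\le2$.

We use the inequalities of Hoeffding, Azuma, Bernstein and McDiarmid in their standard forms. We also use the entropy inequality $\E_\mu g\le\KL(\mu\|\mu')+\log\E_{\mu'}e^g$ for bounded measurable $g$ \cite{BLM}.

\subsection{Convex Functions}
For convex $\varphi:\R^d\to\R$, let $\osc_s\varphi(z)$ be the diameter of $\bigcup_{|z'-z|\le s}\partial\varphi(z')$. It is upper semicontinuous in $z$, and hence measurable.

\begin{lemma}\label{lem:convex}
Let $\varphi,\varphi':\R^d\to\R$ be convex.
\begin{itemize}
\item[(i)] If $|z|\le R_z$, $v\in\partial\varphi'(z)$, $v_0\in\partial\varphi(z_0)$ and $0<s\le1$, then
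\[
|v-v_0|\le\osc_{s+|z-z_0|}\varphi(z_0)+2\|\varphi-\varphi'\|_\Z/s.
\]
\item[(ii)] Let $\varphi$ be $R$-Lipschitz, and let $\mu$ be a finite measure such that
\begin{equation}\label{eq:transl}
\Big|\int\big(g(z+v)-g(z)\big)d\mu(z)\Big|\le A|v|\sup|g|
\end{equation}
for all $v\in\R^d$ and bounded Borel $g$. Then $\int\osc_s\varphi\,d\mu\le8d^2ARs$ for every $s>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a unit vector $e$ and $v'\in\partial\varphi(z+se)$,
\[
s\langle v,e\rangle\le\varphi'(z+se)-\varphi'(z)\le s\langle v',e\rangle+2\|\varphi-\varphi'\|_\Z .
\]
Subtract $s\langle v_0,e\rangle$ and take the supremum over $e$.

(ii) Put $s'=2\sqrt d\,s$ and $D(z)=\sum_{l=1}^d[\varphi(z+s'e_l)+\varphi(z-s'e_l)-2\varphi(z)]$. Fix $z$ and $v_0\in\partial\varphi(z)$. The function $\psi(u)=\varphi(z+u)-\varphi(z)-\langle v_0,u\rangle$ is convex and non-negative. It is at most $D(z)$ at the points $\pm s'e_l$, whose convex hull contains $\bar B(2s)$. Its subgradients on $\bar B(s)$ therefore have norm at most $D(z)/s$, so $\osc_s\varphi(z)\le2D(z)/s$.

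Finally, $D(z)=\sum_l[g_l(z)-g_l(z-s'e_l)]$, where $g_l=\varphi(\cdot+s'e_l)-\varphi$ is bounded by $Rs'$. Thus \eqref{eq:transl} gives $\int D\,d\mu\le dARs'^2$.
\end{proof}

\section{Lipschitz Continuity of $\Gamma$}\label{app:steiner}
\begin{proof}[Proof of Lemma \ref{lem:steiner}]
Write $\bar q=Qx+q$. If $\bar q\ne0$, the linear map $K\mapsto K^T\bar q$ is onto $\R^d$. Hence $z(\theta,x)$ has a density under $\nu_t$. As $\varphi$ is differentiable almost everywhere, $G_t$ is well-defined and does not depend on the choice of subgradient.

Let $w$ be $p_t$, or $p_t$ times an entry of $U$. Then $w$ is Lipschitz and supported in $\mathfrak S'$, uniformly in $t$. Adding $\bar qv^T/|\bar q|^2$ to $K$ adds $v$ to $z(\theta,x)$. With the other parameters fixed, this is a translation of $K$ of length $|v|/|\bar q|$. Therefore, for bounded Borel $g$,
\begin{equation}\label{eq:shift}
\Big|\int\big(g(z(\theta,x)+v)-g(z(\theta,x))\big)w(\theta)\,d\theta\Big|
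\le|v|\sup|g|\int\frac{|\nabla_Kw(\theta)|}{|Qx+q|}\,d\theta\le C|v|\sup|g|.
\end{equation}
The last step integrates in $q$ first and uses $k\ge2$.

Take $g=(\varphi-\varphi')\mathbf 1_\Z$ and $v=se_l$, divide by $s$, and let $s\downarrow0$. Dominated convergence gives
\[
\Big|\int\partial_l(\varphi-\varphi')(z(\theta,x))\,w(\theta)\,d\theta\Big|\le C\|\varphi-\varphi'\|_\Z,
\]
which is the required bound in $\varphi$.

Replacing $x$ by $x'$ has the same effect on $z(\theta,x)$ as adding $Q(x'-x)$ to $q$, and $U$ does not depend on $q$. This translation changes $p_t$ by at most $C|x-x'|$ in $L^1$. Also $\|p_t-p_s\|_{L^1}\le C|t-s|$. Since $|\nabla\varphi|\le R$, the bounds in $x$ and $t$ follow.
\end{proof}

Taking $w=p_t$ in \eqref{eq:shift} shows that the law of $z(\theta,x)$ under $\nu_t$ satisfies \eqref{eq:transl}, uniformly in $t$ and $x\in\bar B(R)$.

\section{Regularity of the AdamW Flow Map}\label{app:adam}
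\subsection{A Priori Bounds}
Let $B^2=(1-\beta_1)/(1-\beta_2)$. We have $\sum_jc_{\tau j}=1$ and $c_{\tau j}\le B^2w_{\tau j}$, so $\sum_jc_{\tau j}^2/w_{\tau j}\le B^2$. In each coordinate, the fraction in \eqref{eq:adam} is therefore a linear functional, of norm at most $B$, of
\[
\frac{\mathsf g}{|\mathsf g|+\varepsilon},\qquad \mathsf g=(\sqrt{w_{\tau j}}\,g_j)_{j\le\tau}.
\]
This function of $\mathsf g$ is bounded by $1$. Its Jacobian $(|\mathsf g|+\varepsilon)^{-1}I-\mathsf g\mathsf g^T|\mathsf g|^{-1}(|\mathsf g|+\varepsilon)^{-2}$ is Lipschitz and has operator norm at most $1/\varepsilon$. In particular, as in \cite{GR,XL}, the updates preserve the cube $\mathfrak S=[-R_\theta,R_\theta]^\dd$ whenever $R_\theta\ge B/\lambda$. Fix such a cube with $\operatorname{supp}\pi$ in its interior.

Softmax weights $\varpi_j$ satisfy $\partial_v\varpi_j=\varpi_j(v_j-\sum_l\varpi_lv_l)$ as functions of the logits. By induction, their derivatives of order $m$ in directions with $\|v\|_\infty\le1$ are bounded by $C_m\varpi_j$. Hence all derivatives of $\mathcal H_\tau$ are bounded on bounded sets for the norm $\|\mathsf s\|+|\theta|$, uniformly in $\tau$ and the number of tokens.

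Since $|f^i|\le|U|\,\|\bm x\|_\infty$, Gr\"onwall's lemma bounds the hidden states for all parameters in $\mathfrak S$, and then the adjoint variables. Thus \eqref{eq:FB} is well-posed, $\mathsf S_{t,\tau}$ is Lipschitz in $t$, and all $\mathsf s_{r,\tau}$ and $\mathsf S_{t,\tau}$ lie in a ball $\{\|\mathsf s\|\le C_0\}$. We only consider histories in this ball. Gr\"onwall's lemma, applied to \eqref{eq:net} and then to \eqref{eq:adj}, also shows that two configurations $(\theta_\alpha),(\theta'_\alpha)\in\mathfrak S^n$ produce states with
\begin{equation}\label{eq:influence}
\max_r\|\mathsf s_{r,\tau}-\mathsf s'_{r,\tau}\|\le\frac{C_1}n\sum_\alpha|\theta_\alpha-\theta'_\alpha|.
\end{equation}
The constants $C_0,C_1$ do not depend on $\tau$ or $T$.

Let $\chi$ be a smooth compactly supported function equal to $1$ on $\mathfrak S$. In the definition of $\Phi_\tau$, we replace $\nabla_\theta\mathcal H_j$ by $\chi(\theta)\nabla_\theta\mathcal H_j$. This changes neither model. By composition, $\Phi_\tau$ then has a bounded Lipschitz derivative in $(\omega,\mathsf s)$, for $\omega\in\R^\dd$ and $\tau\le T$.

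By \eqref{eq:influence}, there is a constant $\Lambda$, independent of $T$, with the following two properties. The gradient $\chi\nabla_\theta\mathcal H_\tau(\mathsf s,\cdot)$ is $\Lambda$-Lipschitz for each fixed $\mathsf s$. The map from the current parameters of the whole network to its rescaled gradients is $\Lambda$-Lipschitz on $\mathfrak S^n$ for the norm $\max_\alpha|\cdot|$. Define
\begin{equation}\label{eq:eta}
\eta_*=\frac{1-\beta_2^{1/4}}{\lambda+2B\Lambda/\varepsilon}.
\end{equation}

\subsection{Invertibility of Training}
\begin{lemma}\label{lem:nofold}
Suppose that $\eta_\tau\le\eta_*$ for all $\tau$. Then $|\Phi_T(\omega;\mathsf s)-\Phi_T(\omega';\mathsf s)|\ge\beta_2^{T/4}|\omega-\omega'|$ for every history $\mathsf s$. The same bound holds for the training map $(\omega_\alpha)\mapsto(\theta_{\alpha,T})$ on $\mathfrak S^n$, in the norm $\max_\alpha|\cdot|$.
\end{lemma}
\begin{proof}
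In either case, let $D_\tau$ be the distance between the two trajectories after $\tau$ steps. The bounds above give
\[
D_\tau\ge(1-\eta_\tau\lambda)D_{\tau-1}-\eta_\tau\frac{B\Lambda}{\varepsilon}\Big(\sum_{j\le\tau}w_{\tau j}D_{j-1}^2\Big)^{1/2}.
\]
Suppose that $D_j\ge\beta_2^{1/4}D_{j-1}$ for all $1\le j<\tau$. Then the sum is at most
\[
D_{\tau-1}^2\sum_{j\le\tau}w_{\tau j}\beta_2^{-(\tau-j)/2}=D_{\tau-1}^2\,\frac{1+\beta_2^{1/2}}{1+\beta_2^{\tau/2}}\le2D_{\tau-1}^2 .
\]
By \eqref{eq:eta}, $D_\tau\ge\beta_2^{1/4}D_{\tau-1}$, which completes the induction.
\end{proof}

Write $\Psi_t=\Phi_T(\cdot\,;\mathsf S_t)$. Both $\Psi_t(\omega)$ and $D\Psi_t(\omega)$ are Lipschitz in $(t,\omega)$.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In case (a), Lemma \ref{lem:nofold} shows that $\Psi_t$ is injective with a uniformly invertible derivative. Its image is open and closed, so it is a diffeomorphism of $\R^\dd$. The same lemma shows that $\Psi_t^{-1}(\theta)$ is Lipschitz in $(t,\theta)$. Hence so is the density $p_t=(p/|\det D\Psi_t|)\circ\Psi_t^{-1}$. In case (b), $p_t(\theta)=\int p(\theta-\Psi_t(\omega))\,d\pi(\omega)$ is Lipschitz in $(t,\theta)$. So $(\nu_t)$ is regular, with $\mathfrak S'=\mathfrak S$ in case (a) and $\mathfrak S'=\mathfrak S+\operatorname{supp}p$ in case (b).

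By Corollary \ref{cor:Lip}, $\Gamma$ is locally Lipschitz, and it grows at most linearly. Thus \eqref{eq:ODE} has a unique solution. This solution and the states \eqref{eq:net} are bounded by $R=R_0\exp(\sup_{\mathfrak S'}|U|)$. We keep this $R$, and the corresponding $\Z$, for the rest of the paper.

The potential \eqref{eq:pot} is $1$-Lipschitz in the biases for the maximum norm. Its derivative with respect to $1/\beta^{(i)}$ is the entropy of the attention weights, which lies in $[0,\log N]$. The stability estimate now follows from Lemma \ref{lem:steiner} and Gr\"onwall's lemma.
\end{proof}

\subsection{Coupling with Independent Heads}
Let $\hat\theta_\alpha=\Psi_{t_\alpha}(\omega_\alpha)$ in case (a), and $\hat\theta_\alpha=\Psi_{t_\alpha}(\omega_\alpha)+\xi_\alpha$ in case (b). These variables are independent, with laws $\nu_{t_\alpha}$. Put
\[
\Delta_\tau=\max_{1\le j\le\tau}\max_r\|\mathsf s_{r,j}-\mathsf S_{t_r,j}\|,\qquad\Delta_0=0,\qquad\Delta=\Delta_T .
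\]
Then $\Delta\le C$ and $\max_\alpha|\theta_\alpha-\hat\theta_\alpha|\le C\Delta$. The next lemma involves only the training prompts, and follows the scheme of \cite{Chi,GR}.

\begin{lemma}\label{lem:coupling}
There is an event $\mathcal G$, of probability at least $1-n^{-3}$, on which $\Delta\le C\rho$.
\end{lemma}
\begin{proof}
Fix $\tau\le T$. Let $\mathcal V=(F_\tau,\nabla_{\bm x}\mathcal H_\tau)$ and $\vartheta_\alpha=\Phi_{\tau-1}(\omega_\alpha;\mathsf S_{t_\alpha})$, and define
\[
\mathsf M_l=\frac1n\sum_{\alpha:\,r<l}\big(\mathcal V(\mathsf S_{t_r,\tau},\vartheta_\alpha)-\E\,\mathcal V(\mathsf S_{t_r,\tau},\vartheta_\alpha)\big).
\]
On a cube containing $\operatorname{supp}\chi$, expand $\chi(\theta)\mathcal V(\mathsf S_{t,\tau},\theta)=\sum_{m\in\mathbb Z^\dd}\mathsf c_m(t)\mathsf e_m(\theta)$ in a Fourier series. Smoothness in $\theta$ gives $\sup_t\|\mathsf c_m(t)\|+\mathrm{Lip}(\mathsf c_m)\le C(1+|m|)^{-\dd-2}$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$,
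\[
\Big|\frac1n\sum_{\alpha:\,r<l}\big(\mathsf e_m(\vartheta_\alpha)-\E\,\mathsf e_m(\vartheta_\alpha)\big)\Big|\le C(1+|m|)\sqrt{\frac{\log n}n}\qquad\text{for all }l,m,\tau .
\]
On this event, summing by parts in $r$ and then summing over $m$ gives $\max_l\|\mathsf M_l\|\le C\rho$.

Now subtract the integral form of \eqref{eq:FB} from \eqref{eq:net} and \eqref{eq:adj}. Besides the terms that are Lipschitz in the state error, three terms remain:
\begin{itemize}
\item an increment of $\mathsf M$, of size at most $C\rho$;
\item the effect of replacing $\theta_{\alpha,\tau-1}$ by $\vartheta_\alpha$, of size at most $C\Delta_{\tau-1}$;
\item a Riemann sum error for the Lipschitz function $t\mapsto\int\mathcal V(\mathsf S_{t,\tau},\theta)\,d\nu_{t,\tau-1}$, of size at most $C/L$.
\end{itemize}
Gr\"onwall's lemma, applied forwards and then backwards, gives $\Delta_\tau\le C(\Delta_{\tau-1}+\rho)$. Induction on $\tau$ concludes.
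\end{proof}

\section{Proof of Theorem \ref{thm:entropy}}
It suffices to bound the relative entropy by $Cn\rho^2$. Let $u=p+\rho^2$ and $\tilde p=u\mathbf 1_{\mathcal B}/(1+\rho^2|\mathcal B|)$. Here $\mathcal B$ is a ball of radius $C$, large enough to contain $\operatorname{supp}p$ and all the points $W+\zeta$ below. Then $\tilde p$ is a probability density with $\|\tilde p-p\|_{L^1}\le C\rho^2$.

\medskip\noindent\textit{Step One: a single head.} Let $W$ have density $p$, and let $\zeta$ be any random vector with $|\zeta|\le C\Delta$, possibly dependent on $W$. We claim that
\begin{equation}\label{eq:onehead}
\E\Big[\log\frac{p(W)}{\tilde p(W+\zeta)}+\frac{\langle\zeta,\nabla p(W)\rangle}{p(W)}\Big]\le C\rho^2 .
\end{equation}
Since $p\ge0$ has a Lipschitz gradient, $|\nabla p|^2\le Cp$. Hence $\sqrt u$ is $C$-Lipschitz. Write $u_0=u(W)$ and $u_1=u(W+\zeta)$. Then $(u_0-u_1)^2\le C|\zeta|^2(u_0+u_1)$ and $u_0/u_1\le(1+C|\zeta|/\rho)^2$. Using $\log x\le x-1$ and a Taylor expansion of $p$,
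\[
\log\frac{u_0}{u_1}\le\frac{u_0-u_1}{u_0}+\frac{(u_0-u_1)^2}{u_0u_1}
\le-\frac{\langle\zeta,\nabla p(W)\rangle}{u_0}+\frac{C|\zeta|^2}{u_0}\Big(1+\frac{|\zeta|^2}{\rho^2}\Big).
\]
So the left-hand side of \eqref{eq:onehead} is at most
\[
C\rho^2+\E\Big[|\zeta|\,\frac{|\nabla p(W)|}{p(W)}\,\frac{\rho^2}{u_0}\Big]+C\,\E\Big[\frac{|\zeta|^2}{u_0}\Big(1+\frac{|\zeta|^2}{\rho^2}\Big)\Big].
\]
On $\mathcal G$ we have $|\zeta|\le C\rho$. The contributions of $\mathcal G$ to the two expectations are therefore at most
\[
C\rho^2\int_{\operatorname{supp}p}\frac{\rho\sqrt p}{p+\rho^2}\le C\rho^2
\qquad\text{and}\qquad C\rho^2\int_{\operatorname{supp}p}\frac pu\le C\rho^2 .
\]
On $\mathcal G^c$ we have $|\zeta|\le C$. The first contribution is then at most $Cn^{-3/2}$, by the Cauchy--Schwarz inequality and $\int_{\{p>0\}}|\nabla p|^2/p\le C$. The second is at most $C\rho^{-4}n^{-3}\le C/n$. This proves \eqref{eq:onehead}.

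\medskip\noindent\textit{Step Two: case (a).} Let $\tilde\nu_t$ be the pushforward of $\tilde p$ under $\Psi_t$. On the interior of $\mathfrak S^n$, define the $C^1$ map $\Sigma$ by
\[
\Sigma(\omega)_\alpha=\Psi_{t_\alpha}^{-1}\big(\Phi_T(\omega_\alpha;\mathsf s_r(\omega))\big)=:\omega_\alpha+\zeta_\alpha(\omega).
\]
Relative entropy is invariant under the bijection $(\Psi_{t_\alpha})_\alpha$, so we must bound $\KL(\Sigma_\#\pi^{\otimes n}\|\tilde p^{\otimes n})$. By Lemma \ref{lem:nofold}, $\Sigma$ multiplies distances in the norm $\max_\alpha|\cdot|$ by at least a constant $c>0$. Thus $\Sigma$ is injective, and every complex eigenvalue of $D\Sigma$ has modulus at least $c$. The change of variables formula gives
\begin{equation}\label{eq:KL}
\KL(\Sigma_\#\pi^{\otimes n}\|\tilde p^{\otimes n})=\E\Big[\sum_\alpha\log\frac{p(\omega_\alpha)}{\tilde p(\omega_\alpha+\zeta_\alpha)}-\log|\det(I+D\zeta)|\Big].
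\end{equation}

The map $(\omega_\alpha,\mathsf s)\mapsto\Psi_{t_\alpha}^{-1}(\Phi_T(\omega_\alpha;\mathsf s))$ has a bounded Lipschitz derivative, and it equals $\omega_\alpha$ when $\mathsf s=\mathsf S_{t_\alpha}$. By \eqref{eq:influence} and induction on $\tau$, the derivative of $\mathsf s_r(\omega)$ in any one $\omega_{\alpha'}$ has norm at most $C/n$. Consequently,
\[
|\zeta_\alpha|\le C\Delta,\qquad\Big|\frac{\partial\zeta_\alpha}{\partial\omega_{\alpha'}}\Big|\le C\Delta\mathbf 1_{\alpha=\alpha'}+\frac Cn,\qquad|D\zeta|^2\le C(n\Delta^2+1).
\]
If $\mu\in\mathbb C$ and $|1+\mu|\ge c$, then $\log|1+\mu|\ge\operatorname{Re}\mu-C|\mu|^2$. By Schur's inequality, the eigenvalues $\mu$ of $D\zeta$ satisfy $\sum|\mu|^2\le|D\zeta|^2$. Hence
\[
-\log|\det(I+D\zeta)|\le-\operatorname{div}\zeta+C(n\Delta^2+1).
\]
The gradient $\nabla p$ vanishes wherever $p$ does, so integration by parts gives
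\[
-\E\operatorname{div}\zeta=\sum_\alpha\E\Big[\frac{\langle\zeta_\alpha,\nabla p(\omega_\alpha)\rangle}{p(\omega_\alpha)}\Big].
\]
Insert these two relations into \eqref{eq:KL} and apply \eqref{eq:onehead} to each head. Since $\E\Delta^2\le C\rho^2$, the total is at most $Cn\rho^2$.

\medskip\noindent\textit{Step Three: case (b).} Let $\tilde\nu_t=\nu_{t,T}*\tilde p$ and $\zeta_\alpha=\theta_{\alpha,T}-\Psi_{t_\alpha}(\omega_\alpha)$. Condition on $\omega$, and compare the law of $(\theta_\alpha)$ with that of $(\Psi_{t_\alpha}(\omega_\alpha)+\tilde\xi_\alpha)$, where the $\tilde\xi_\alpha$ are i.i.d.\ with density $\tilde p$. By convexity of relative entropy, the quantity to be bounded is at most
\[
\sum_\alpha\E\log\frac{p(\xi_\alpha)}{\tilde p(\xi_\alpha+\zeta_\alpha)} .
\]
Apply \eqref{eq:onehead} with $W=\xi_\alpha$. Its second term has mean zero, because $\zeta_\alpha$ is independent of $\xi_\alpha$. \qed

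\section{Proof of Theorem \ref{thm:fixed}}
Define the sampling error along the trajectory of the network by
\[
M^i_l=\frac1n\sum_{\alpha:\,r<l}\big(f^i_{t_r}(\bm x_r,\theta_\alpha)-\Gamma^i_{t_r}(\bm x_r)\big),\qquad M^*(\mathsf P)=\max_{i,l}|M^i_l| .
\]
Then $\bm x_l=\bm y+L^{-1}\sum_{r<l}\Gamma_{t_r}(\bm x_r)+M_l$. By Corollary \ref{cor:Lip}, $\bm X_{t_l}$ satisfies the same relation with an error $\mathcal O(1/L)$ in place of $M_l$. The discrete Gr\"onwall lemma gives, for every prompt and all weights in $\mathfrak S'$,
\begin{equation}\label{eq:SA}
\mathcal E(\mathsf P)\le C\big(M^*(\mathsf P)+1/L\big).
\end{equation}

Fix $\mathsf P$. Define $\tilde M$ in the same way as $M$, with $\tilde\nu_t$ replacing $\nu_t$ in $\Gamma$. It is a measurable function of the weights, and $|M^i_l-\tilde M^i_l|\le C\rho^2$.

Let $\tilde\E$ denote expectation when the weights have law $\bigotimes_\alpha\tilde\nu_{t_\alpha}$. The state $\bm x_r$ depends only on earlier layers. Revealing the heads one at a time, in order of depth, therefore writes $\tilde M^i_l$ as a sum of at most $n$ martingale differences, each bounded by $C/n$. Azuma's inequality, applied to each coordinate, gives $\tilde\E\exp(cn|\tilde M^i_l|^2)\le C$. Hence
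\[
\tilde\E\exp\Big(cn\max_{i,l}|\tilde M^i_l|^2\Big)\le CNL .
\]
For the trained weights, the entropy inequality and Theorem \ref{thm:entropy} give
\[
cn\,\E\max_{i,l}|\tilde M^i_l|^2\le Cn\rho^2+\log(CNL).
\]
Together with \eqref{eq:SA}, this proves the theorem. \qed

\section{The Upper Bound in Theorem \ref{thm:uniform}}
Put $\delta=\min\{(\log n/n)^{1/(d+2)},(\log n/H)^{1/d}\}$. Then $\delta\le1$, $\delta\le\mathfrak r(\log n)^{1/d}$ and $\rho\le\delta+1/L$. Split the layers into consecutive blocks of $J=\lceil L\delta^2\rceil$ layers, leaving fewer than $J$ layers over. Depths within a block differ by less than $\delta^2$. A block contains $m=JH\ge\max\{n\delta^2,H\}$ heads, so
\begin{equation}\label{eq:m}
\log n/m\le\delta^d .
\end{equation}

\noindent\textit{Step One: an event that does not involve the prompt.} Fix a $\delta$-net of $\bar B(R)$ with at most $C\delta^{-d}$ points, and a half-open cube $E_0\supset\Z$. Let $\mathcal D_j$ be the partition of $E_0$ into $2^{jd}$ dyadic cubes, for $0\le j\le j_*$, where $\delta\le2^{-j_*}<2\delta$.

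For a block $I$ and a point $x$ of the net, put $\hat z_\alpha=z(\hat\theta_\alpha,x)$ for $\alpha\in I$. Let $\hat\mu$ be the empirical measure of these points and $\mu$ its mean. For bounded Borel $g:\R^d\to\R^d$, define
\[
\Xi(g)=\frac1m\sum_{\alpha\in I}\Big(U(\hat\theta_\alpha)g(\hat z_\alpha)-\int U(\theta)g(z(\theta,x))\,d\nu_{t_\alpha}(\theta)\Big).
\]
For a cube $E$, let $\Xi_E$ be the matrix $v\mapsto\Xi(v\mathbf 1_E)$. Its entries and $\hat\mu(E)$ are averages of $m$ independent bounded variables, and have variance at most $C\mu(E)/m$. There are at most $CL\delta^{-2d}\le Cn^3$ triples $(I,x,E)$. By Bernstein's inequality and \eqref{eq:m}, with probability at least $1-n^{-3}$ all of them satisfy
\begin{equation}\label{eq:cubes}
|\Xi_E|+|\hat\mu(E)-\mu(E)|\le\epsilon_E:=C\big(\sqrt{\mu(E)\delta^d}+\delta^d\big).
\end{equation}
We work on the intersection of this event with $\mathcal G$. The rest of the argument is deterministic.

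\medskip\noindent\textit{Step Two: all convex potentials at once.} Let $\varphi$ be convex and $R$-Lipschitz, and let $\gamma$ be a Borel selection of $\partial\varphi$. We claim that
\begin{equation}\label{eq:allconvex}
\int\osc_s\varphi\,d\hat\mu\le Cs\quad\text{for all }s\ge2\delta,\qquad\qquad|\Xi(\gamma)|\le C\delta .
\end{equation}
For $E\in\mathcal D_j$ and $s\ge2^{-j}$, let $o_{E,s}=\sup_E\osc_s\varphi$. Then $o_{E,s}\le\inf_E\osc_{Cs}\varphi$. Both $\mu$ and Lebesgue measure on $E_0$ satisfy \eqref{eq:transl}. Lemma \ref{lem:convex}(ii) therefore gives
\[
\sum_{E\in\mathcal D_j}o_{E,s}\,\mu(E)\le Cs,\qquad\sum_{E\in\mathcal D_j}o_{E,s}\le Cs2^{jd}.
\]
By the Cauchy--Schwarz inequality and $2^j\delta\le1$,
\begin{equation}\label{eq:level}
\sum_{E\in\mathcal D_j}o_{E,s}\,\epsilon_E\le Cs\,(2^j\delta)^{d/2}.
\end{equation}
Taking $j=j_*$ and using $\hat\mu(E)\le\mu(E)+\epsilon_E$ proves the first claim in \eqref{eq:allconvex}.

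Let $g_j$ be equal, on each $E\in\mathcal D_j$, to the value of $\gamma$ at the centre of $E$. By \eqref{eq:cubes}, $|\Xi(g_0)|\le C\delta^{d/2}$. On $E\in\mathcal D_j$, the difference $g_j-g_{j-1}$ is a constant of norm at most $o_{E,C2^{-j}}$. Since $d\ge3$, \eqref{eq:level} gives
\[
\sum_{j=1}^{j_*}|\Xi(g_j-g_{j-1})|\le C\delta^{d/2}\sum_{j=1}^{j_*}2^{j(d/2-1)}\le C\delta .
\]
Finally, $|\Xi(\gamma-g_{j_*})|\le C\int\osc_{C\delta}\varphi\,d(\mu+\hat\mu)\le C\delta$. This proves \eqref{eq:allconvex}.

\medskip\noindent\textit{Step Three: freezing the potential on a block.} Take any prompt, any token $i$, and any block $I$, with first layer $r_0$. Let $\varphi=\varphi^i_{t_{r_0}}(\cdot\,;\bm x_{r_0})$ and $\gamma=\gamma^i_{t_{r_0}}(\cdot\,;\bm x_{r_0})$. Let $x$ be a point of the net within $\delta$ of $x^i_{r_0}$.

Every token moves by at most $C\delta^2$ between the first and last layers of $I$. By \eqref{eq:potLip} and Lemma \ref{lem:coupling}, for $\alpha\in I$,
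\[
\|\varphi^i_{t_r}(\cdot\,;\bm x_r)-\varphi\|_\Z\le C\delta^2,\qquad|z(\theta_\alpha,x^i_r)-\hat z_\alpha|\le C(\delta+\rho).
\]
Lemma \ref{lem:convex}(i), with $s=\delta$, now gives
\[
|f^i_{t_r}(\bm x_r,\theta_\alpha)-U(\hat\theta_\alpha)\gamma(\hat z_\alpha)|\le C\big(\delta+\rho+\osc_{C(\delta+\rho)}\varphi(\hat z_\alpha)\big).
\]
Lemma \ref{lem:steiner} gives $|\Gamma^i_{t_r}(\bm x_r)-G_{t_r}(x,\varphi)|\le C\delta$. Averaging over $\alpha\in I$ and using both parts of \eqref{eq:allconvex}, we obtain
\[
\Big|\frac1m\sum_{\alpha\in I}\big(f^i_{t_r}(\bm x_r,\theta_\alpha)-\Gamma^i_{t_r}(\bm x_r)\big)\Big|\le C(\delta+\rho).
\]
The sum $M^i_l$ runs over complete blocks and at most $J-1<L\delta^2$ further layers. Hence $M^*(\mathsf P)\le C(\delta+\rho)$ for every prompt, and \eqref{eq:SA} concludes. \qed

\section{The Lower Bounds}
We may assume that $n$ is larger than any given constant, since otherwise the statements are empty for large $C$.

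\subsection{The Lower Bound in Theorem \ref{thm:uniform}}
Put $\delta=\mathfrak r$, and form blocks of $J=\lceil L\delta^2\rceil$ layers as before. They cover at least half of the layers, and each has $m\le n\delta^2+H\le2\delta^{-d}$ heads.

For a block $I$ with first layer $r_0$, let $\chi_I$ be the symmetric tent function of height $1$ supported on $[t_{r_0}-\frac1{2L},\,t_{r_0+J}-\frac1{2L}]$. These functions are $2\delta^{-2}$-Lipschitz, and their supports have disjoint interiors. By concavity, the mean of $\chi_I$ over the layers of $I$ is at least $1/2$.

\medskip\noindent\textit{Step One: most heads can be addressed individually.} Let $t\mapsto X_t\in\bar B(R)$ be a deterministic path, and put $\hat z_\alpha=z(\hat\theta_\alpha,X_{t_\alpha})$. Let $\sigma=\epsilon\delta$, for a constant $\epsilon\le1/4$ chosen below. Call $\alpha\in I$ \emph{isolated} if $|\hat z_{\alpha'}-\hat z_\alpha|>2\sigma$ for every other $\alpha'\in I$.

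The densities $p_t$ are uniformly bounded and have a common bounded support. So for $\theta\sim\nu_t$, $|x|\le R$, $\bar q=Qx+q$ and $s\le1$,
\[
\mathbb P(|\bar q|\le s)\le Cs^2,\qquad\mathbb P\big(|\bar q|\ge s,\ |z(\theta,x)-z_0|\le s'\big)\le C(s'/s)^d .
\]
The second bound holds because, after a rotation of $\R^k$, $K^T\bar q$ is $|\bar q|$ times a row of $K$. Splitting according to whether $|\bar q|\le\sqrt s$ gives $\mathbb P(|\hat z_\alpha|\le2s)\le Cs$.

Take $s=\sqrt\epsilon\ge2\sigma$. If $|\hat z_\alpha|>2s$ and $|\hat z_{\alpha'}-\hat z_\alpha|\le2\sigma$, then $|\hat z_{\alpha'}|\ge s$, which forces $|\bar q|\ge cs$ for the head $\alpha'$. By independence,
\[
\mathbb P(\alpha\text{ is not isolated})\le Cs+Cm(\sigma/s)^d\le C\sqrt\epsilon .
\]

Fix a unit vector $e$, and let $v_\alpha=U(\hat\theta_\alpha)^Te$. As $U^Te\neq0$ almost everywhere, the same properties of $p_t$ give $\E|v_\alpha|^2\ge c$. Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=1$, and define
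\[
\phi_t(z)=\sigma\sum_I\chi_I(t)\sum_{\alpha\in I\text{ isolated}}\langle v_\alpha,z-\hat z_\alpha\rangle\,\psi\Big(\frac{z-\hat z_\alpha}\sigma\Big).
\]
At each $(t,z)$, at most one term is non-zero. Hence $|\phi_t|\le C\delta^2$, $|\nabla\phi_t|+|\nabla^2\phi_t|\le C$, and $\phi$ is $C$-Lipschitz in $t$. The gradient $\nabla\phi_{t_\alpha}(\hat z_\alpha)$ equals $\sigma\chi_I(t_\alpha)v_\alpha$ if $\alpha\in I$ is isolated, and vanishes for all other heads. Thus
\[
W:=\frac1n\sum_\alpha\big\langle e,U(\hat\theta_\alpha)\nabla\phi_{t_\alpha}(\hat z_\alpha)\big\rangle=\frac\sigma n\sum_I\sum_{\alpha\in I\text{ isolated}}\chi_I(t_\alpha)|v_\alpha|^2 .
\]
For a sufficiently small constant $\epsilon$, we have $\E W\ge c\delta$.

Removing one head can isolate at most $3^d$ others, since these lie within $2\sigma$ of it and are more than $2\sigma$ apart. Resampling one head therefore changes $W$ by at most $C\delta/n$. By McDiarmid's inequality,
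\begin{equation}\label{eq:W}
\mathbb P(W\ge c\delta)\ge1-e^{-cn}.
\end{equation}
No constant in this step depends on the path $X$.

\medskip\noindent\textit{Step Two: realising a potential by a prompt.} Let
\[
\varphi^0_t(z)=\kappa|z|^2,\qquad\varphi^1_t(z)=\kappa|z|^2+\kappa^2\phi_t(z).
\]
For a small constant $\kappa>0$, both functions are convex in $z$ with $C$-Lipschitz gradients, and are $1$-Lipschitz in $t$. Their gradients map $\Z$ into a ball $\bar B(C\kappa)\subseteq\bar B(R_0)$. Let $(y^j)$ be a finite $\delta^4$-net of this ball that contains $0$. For $\iota\in\{0,1\}$, put
\[
b^{\iota,j}_t=\min_{z\in\Z}\big(\varphi^\iota_t(z)-\langle z,y^j\rangle\big).
\]
These numbers are $1$-Lipschitz in $t$, bounded by $C\kappa$, and satisfy $|b^{1,j}_t-b^{0,j}_t|\le C\delta^2$. For $z\in\Z$,
\begin{equation}\label{eq:legendre}
\varphi^\iota_t(z)-C\delta^4\le\max_j\big(\langle z,y^j\rangle+b^{\iota,j}_t\big)\le\varphi^\iota_t(z).
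\end{equation}
The upper bound is immediate. The lower bound follows by convexity, on choosing $y^j$ within $\delta^4$ of $\nabla\varphi^\iota_t(z)$.

Let the prompt $\mathsf P^\iota$ use hardmax attention and have three kinds of token:
\begin{itemize}
\item a sink at the origin, which sees only itself;
\item the tokens $y^j$, which see only the sink;
\item a query, which starts at the origin and sees the $y^j$ with biases $b^{\iota,j}_t$.
\end{itemize}
In both the network and the limit, only the query moves. Denote its trajectories by $x^\iota_r$ and $X^\iota_t$. The prompt $\mathsf P^0$ does not involve $\phi$ and is deterministic. We take $X=X^0$ in Step One, which determines $\phi$ and hence $\mathsf P^1$.

\medskip\noindent\textit{Step Three: comparing the two prompts.} Let $E=\max\{\mathcal E(\mathsf P^0),\mathcal E(\mathsf P^1)\}$. By Theorem \ref{thm:limit}, $\sup_t|X^1_t-X^0_t|\le C\delta^2$. Hence $|x^\iota_r-X^0_{t_r}|\le E+C\delta^2$ for both prompts. On $\mathcal G$, it follows that $|z(\theta_\alpha,x^\iota_r)-\hat z_\alpha|\le C(E+\rho+\delta^2)$. By \eqref{eq:legendre} and Lemma \ref{lem:convex}(i) with $s=\delta^2$,
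\[
x^\iota_L=\frac1n\sum_\alpha U(\hat\theta_\alpha)\nabla\varphi^\iota_{t_\alpha}(\hat z_\alpha)+\mathcal O(E+\rho+\delta^2).
\]
Subtract the two identities and take the inner product with $e$. Since $|x^1_L-x^0_L|\le2E+C\delta^2$, we obtain $\kappa^2W\le C(E+\rho+\delta^2)$.

Because $n^{-1/d}\le\delta\le n^{-1/(d+2)}$ and $d\ge3$, both $\delta^2$ and $\sqrt{\log n/n}$ are $o(\delta)$. Thus \eqref{eq:W} gives $E\ge c\delta-C/L$ outside an event of probability at most $n^{-3}+e^{-cn}$. \qed

\subsection{Proof of Proposition \ref{prop:plain}}
By symmetry $\Gamma\equiv0$, so no token moves in the limit. Also $\hat\theta_\alpha=\theta_\alpha$. Repeat Step One with $\delta=n^{-1/d}$, a single block containing all $n=\delta^{-d}$ heads, $\chi_I\equiv1$ and $X\equiv0$. Then \eqref{eq:W} holds. Construct $\varphi^1$, $(y^j)$ and $b^j=b^{1,j}$ as in Step Two. They no longer depend on $t$. Take $\kappa$ so small that $|b^j|\le1/4$.

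We replace the biases by repetitions. Put $\beta=\log N$ and $N_j=Ne^{\beta b^j}/\sum_le^{\beta b^l}$. Each $N_j$ tends to infinity with $N$. Form an unmasked prompt of length $N$ in which $y^j$ appears $\lfloor N_j\rfloor$ or $\lceil N_j\rceil$ times. As $N\to\infty$, its potential at the input converges uniformly to $\max_j(\langle z,y^j\rangle+b^j)$, up to an additive constant. Fix $N$ so large that the difference is at most $\delta^4$.

Let $E$ be the error on this prompt. We may assume that $E\le1$. Every token stays within $E$ of its initial position. By \eqref{eq:potLip} and \eqref{eq:legendre}, the potential at every layer is within $C(E+\delta^4)$ of $\varphi^1$ on $\Z$, up to an additive constant. Let $x_r$ be a token that starts at the origin. Lemma \ref{lem:convex}(i), with $s=\max\{\sqrt E,\delta^2\}$, gives
\[
E\ge\langle e,x_L\rangle\ge\frac{2\kappa}n\sum_\alpha\langle e,U(\theta_\alpha)\hat z_\alpha\rangle+\kappa^2W-C(\sqrt E+\delta^2).
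\]
The terms of the sum are independent, bounded and centred. By Hoeffding's inequality, their average is $\mathcal O(\sqrt{\log n/n})=o(\delta)$ with probability at least $1-n^{-3}$. Together with \eqref{eq:W}, this gives $\sqrt E\ge c\delta$, that is, $E\ge cn^{-2/d}$. \qed

\end{document}
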